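# Sparse Bayesian Learning After Basis Selection: Arbitrary Landscapes on a Single Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—Without noise, the cost function of sparse Bayesian learning (SBL) has at most one local minimum for each choice of basis, so training amounts to basis selection. We ask whether the selected basis still determines the solution when the noise variance is positive. It does not. We construct problems in which all stationary points share one support and one sign pattern, with every weight as far above the noise level as desired, and yet the cost reproduces any prescribed smooth function on a torus and has no local minima elsewhere. A single support of size $N$ can carry $2^{N/12}$ local minima. Even with the support and signs known, approximating the optimal cost within a constant times $N$ is NP-hard, and finding any local minimum is PLS-hard. By comparison, Basis Pursuit and FOCUSS have at most one local minimum per signed basis. We also identify a region of hyperparameters in which uniqueness survives the addition of noise.**

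***Index Terms*—Basis selection, computational complexity, local minima, sparse Bayesian learning, universality.**

## I. Introduction

Sparse Bayesian learning [1] represents a signal $t\in\mathbb R^N$ using a few columns $\phi_i$ of a dictionary $\Phi\in\mathbb R^{N\times M}$. Each weight receives a prior variance $\gamma_i\ge0$, and these variances are chosen to minimize

$$
L(\gamma)=\log|\Sigma_t|+t^T\Sigma_t^{-1}t,\qquad \Sigma_t=\sigma^2I+\Phi\Gamma\Phi^T, \tag{1}
$$

where $\Gamma=\operatorname{diag}(\gamma)$. The weights are then estimated by the posterior mean $\mu=\Gamma\Phi^T\Sigma_t^{-1}t$. We hold the noise variance $\sigma^2$ fixed. A point $\gamma\ge0$ is *stationary* if $\partial_iL\ge0$ and $\gamma_i\partial_iL=0$ for every $i$.

Wipf and Rao [2] bounded the number of local minima of (1) by counting bases. Their argument has two steps. Local minima are sparse [2, Th. 2], and each basis carries at most one of them [2, Lemma 3]. They proved the first step at every noise level and the second only for $\sigma^2=0$. This leaves a basic question: *with noise, does the selected basis determine the SBL solution?*

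### A. Current Results on Local Minima

Faul and Tipping [3] showed that $L$ has a unique minimum in each variable separately. Later noiseless analyses describe which bases can be local minima [4], give conditions under which only one is [5], and extend the results of [2] to correlated sources [6].

Recent work with noise leaves uniqueness aside. Xiao and Slock [7] analyze a selected branch of stationary points, assuming positive curvature on the active variables. Ollila *et al.* [8] obtain rates of convergence to stationarity. Multiple maxima are known for variance component likelihoods [9], but the components there have higher rank. We know of no earlier example in which (1) has two local minima on the same linearly independent support.

### B. Selecting a Basis versus Fitting It

To separate the two tasks, we consider problems in which selection is not an issue.

*Definition 1:* Let $\kappa,\sigma>0$. An instance $(\Phi,t,\sigma)$ is *$\kappa$-settled* if $\Phi$ is square and invertible and every stationary point of $L$ satisfies

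$$
\mu_i\|\phi_i\|_2\ge\kappa\sigma\quad\text{for all } i.
$$

All stationary points of such an instance use every column with a positive weight. If the columns are normalized, which only rescales $\gamma$, each weight is at least $\kappa$ noise standard deviations.

Our main result is that, for every $\kappa$, these instances already contain all smooth landscapes on tori, up to scale and arbitrarily small error. This is a universality theorem in the spirit of Mnëv's [10], though the proof is unrelated.

Square dictionaries are used only for convenience. For any $\Psi$ with nonzero columns, the instance $(\Phi\oplus\Psi,\ t\oplus0)$ has the same stationary points, padded with zeros, because its cost has positive partial derivatives in the new variables. Our examples therefore also occur as sparse solutions in arbitrarily overcomplete dictionaries.

### C. Organization of Paper

Section II derives the cost on a fixed basis and gives two uniqueness results. Section III constructs a twelve-column problem with a single, degenerate stationary point. Section IV couples copies of it to prove universality, and Section V states the computational consequences.

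## II. The Cost Function on a Fixed Basis

We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^T$, and $\circ$ for the entrywise product. Unmarked norms are Euclidean. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

### A. Reduced Forms

Let $\Phi_S$ consist of linearly independent columns, and set all other hyperparameters to zero. Put $C=\sigma^2(\Phi_S^T\Phi_S)^{-1}$ and $\hat w=\Phi_S^\dagger t$. Splitting $\mathbb R^N$ into the range of $\Phi_S$ and its complement gives

$$
L=\text{const}+\log|C+\Gamma|+\hat w^T(C+\Gamma)^{-1}\hat w. \tag{2}
$$

With $K=(C+\Gamma)^{-1}$ and $q=K\hat w$, we have the standard formulas (see, e.g., [7])

$$
\partial_iL=K_{ii}-q_i^2,\qquad \nabla^2L=2K\circ qq^T-K\circ K,\qquad \mu=\Gamma q=\hat w-Cq. \tag{3}
$$

At a stationary point with support $S$, no $q_i$ vanishes. Since $\mu$ determines $q$ when $\sigma>0$, distinct stationary points on $S$ have distinct posterior means.

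It will be useful to center (2) at an interior point. For a matrix $R\succ0$, a vector $\nu$, and $\Delta=\operatorname{diag}(\delta)$, define

$$
\mathcal L(\delta;R,\nu)=\log|I+R\Delta|-\nu^T\Delta(I+R\Delta)^{-1}\nu. \tag{4}
$$

Given $0<\rho<1/\lambda_{\max}(R)$, take

$$
C=R^{-1}-\rho I,\qquad \hat w=R^{-1}\nu,\qquad \Phi=\sigma C^{-1/2},\qquad t=\Phi\hat w. \tag{5}
$$

Then $L(\rho\mathbf 1+\delta)=L(\rho\mathbf 1)+\mathcal L(\delta;R,\nu)$. Thus (4), restricted to $\delta\ge-\rho\mathbf 1$, is an SBL cost. Its derivatives are given by (3), with

$$
K=(I+R\Delta)^{-1}R,\qquad q=(I+R\Delta)^{-1}\nu. \tag{6}
$$

### B. When the Basis Determines the Solution

We first record the behavior of the methods with which SBL is compared in [2]. The argument is elementary and resembles the one for cubic polynomials in [11].

*Lemma 1:* Let $p\in[0,1]$ and $\lambda>0$, with the convention $0^0=0$. The cost $\lambda\|t-\Phi w\|^2+\sum_i|w_i|^p$ has at most one local minimum with a given linearly independent support and given signs.

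*Proof:* For $p\in\{0,1\}$, the cost is a strictly convex quadratic on the relevant open orthant. For $0<p<1$, let $g:[0,1]\to\mathbb R$ be its restriction to the segment between two such minima. Since $p(p-1)(p-2)(p-3)<0$, the function $g''$ is strictly concave. It is nonnegative at both ends and hence positive between them. This contradicts $g'(0)=g'(1)=0$. ■

For SBL, uniqueness holds where the fitted variances dominate the covariance of the least squares estimate. A similar convexity region for linear covariance models appears in [12].

*Theorem 1:* At most one stationary point with support $S$ satisfies $\Gamma\succ C$.

*Proof:* Use the variables $\log\gamma_i$. The region $\Gamma^{-1}\prec C^{-1}$ is convex in these variables. The term $\log|C+\Gamma|$ is convex too, since the determinant is a polynomial in $\gamma$ with nonnegative coefficients. With $y=\Gamma^{1/2}q$, the last term of (2) has Hessian

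$$
\operatorname{diag}(y)\,(2\Gamma^{1/2}K\Gamma^{1/2}-I)\operatorname{diag}(y).
$$

This is positive semidefinite throughout the region and positive definite at each stationary point in it. A convex function with these properties has at most one stationary point. ■

Setting $C=0$ recovers [2, Lemma 3]. We now turn to what happens outside this region.

## III. A Twelve-Column Building Block

Give a scalar coordinate $x$ weight one and the remaining coordinates $z$ weight two. An analytic function has a *quartic minimum* at the origin if it equals a constant, plus a positive definite quadratic form in $(x^2,z)$, plus terms of weight at least five.

Equivalently, the origin is a critical point, the Hessian in $z$ is positive definite, and local minimization over $z$ leaves a function whose first nonconstant term is a positive multiple of $x^4$. By the Morse lemma with parameters [13], there are then analytic coordinates in which the function is exactly

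$$
\text{const}+x^4+\|z\|^2.
$$

It follows that the first description holds in any coordinates whose $x$-axis is tangent to the null line of the Hessian.

### A. A Degenerate Local Minimum

*Lemma 2:* There is a $12\times12$ matrix $R_1\succ0$, with unit diagonal and algebraic entries, such that $\mathcal L(\cdot\,;R_1,\mathbf 1)$ has a quartic minimum at zero. The null line of its Hessian is orthogonal to $\mathbf 1$.

*Proof:* We study $\Lambda=\log|Y|+\hat w^TY^{-1}\hat w$ as a function of the diagonal of a symmetric matrix $Y$. Divide the twelve indices into four triples, each with a center and two ends. For small $\alpha>0$ and $h$ near $3$, fix the following data.

- The entry of $Y$ between a center and either of its own ends is $-1/\alpha$.
- The entry between centers $j\ne k$ is $-\alpha c_{jk}/2$, where $c_{12}=c_{34}=1$ and $c_{jk}=3/2$ for the other four pairs.
- All other off-diagonal entries are zero.
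- The vector $\hat w$ equals $1$ at the ends and $-\alpha h/2$ at the centers.

Parameterize the diagonal by a positive vector $q$ through $Yq=\hat w$, a substitution also used in [14]. This is a local analytic change of variables wherever $Y\succ0$. In triple $j$, write $a_j,a_j'$ for the entries of $q$ at the ends and $u_j$ for its entry at the center.

The diagonal entries of $Y$ at the ends are $(u_j+\alpha)/(\alpha a_j)$ and $(u_j+\alpha)/(\alpha a_j')$. Eliminating the ends leaves a $4\times4$ Schur complement with off-diagonal entries $-\alpha c_{jk}/2$ and diagonal entries

$$
\frac{a_j+a_j'}{u_j(u_j+\alpha)}+\frac{\alpha}{2u_j}\Big(\sum_{k\ne j}c_{jk}u_k-h\Big).
$$

Hence $Y\succ0$ for small $\alpha$, locally uniformly in $q$. Moreover, $\Lambda+8\log\alpha$ extends analytically to $\alpha=0$, with expansion

$$
\sum_j\Big[\log\frac{a_j+a_j'}{a_ja_j'}+a_j+a_j'\Big]
+\alpha\sum_j\Big[\frac1{u_j}-\frac{hu_j}2+\frac{u_j(\sum_{k\ne j}c_{jk}u_k-h)}{2(a_j+a_j')}\Big]+O(\alpha^2).
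$$

Each term of the first sum has a minimum at $a_j=a_j'=1/2$, with Hessian $4I-J\succ0$. Local minimization over the ends therefore leaves a constant plus $\alpha G(u;\alpha,h)$, where $G$ is analytic and

$$
G(u;0,h)=\sum_j\Big(\frac1{u_j}-hu_j\Big)+u_1u_2+u_3u_4+\frac32(u_1+u_2)(u_3+u_4). \tag{7}
$$

For $h=3$, the point $u=\mathbf 1$ is critical. The Hessian eigenvalues there are $6,1,1,0$, and the null vector is $(1,1,-1,-1)$. Fix the coefficient $y$ of this vector and minimize locally over its orthogonal complement. Call the result $g(y;\alpha,h)$.

The construction is invariant under exchanging triples $1$ and $2$, exchanging triples $3$ and $4$, and exchanging these two pairs. Thus $g$ is even in $y$, and the minimizer has the form $u=(m+y,m+y,m-y,m-y)$. On such vectors, (7) equals

$$
\frac{4m}{m^2-y^2}-4hm+8m^2-4y^2. \tag{8}
$$

For $h=3$, the terms of weight at most four in $(y,m-1)$ are

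$$
12(m-1-y^2/2)^2+y^4.
$$

Consequently, $g(y;0,3)=y^4+O(y^6)$.

For nearby $h$, the coefficient of $y^2$ in $g(y;0,h)$ is $4m^{-3}-4$, where $4m-m^{-2}=h$. Its derivative at $h=3$ is $-2$. By the implicit function theorem, for each small $\alpha>0$ we can choose $h$ so that the coefficient of $y^2$ vanishes, while that of $y^4$ stays positive. Then $\Lambda$ has a quartic minimum.

Let $Y_*,q_*$ be the values at this minimum, and put

$$
R_1=\big(\operatorname{diag}(q_*)\,Y_*\operatorname{diag}(q_*)\big)^{-1},\qquad
\delta_i=q_{*i}^2\,(Y-Y_*)_{ii}.
$$

Then $\Lambda=\text{const}+\mathcal L(\delta;R_1,\mathbf 1)$, and stationarity says that $R_1$ has unit diagonal. Exchanging the two pairs of triples negates the null vector, so its entries sum to zero.

Finally, the Taylor coefficients of (4) are polynomials in $R$ with rational coefficients. The required properties involve only those of degree at most four, so they define a semialgebraic set over $\mathbb Q$. Being nonempty, this set contains an algebraic point. ■

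### B. Removing All Other Stationary Points

Lemma 2 is local. We obtain control of the whole feasible region, including its boundary, by moving $R_1$ toward $J$. Define

$$
R_\theta=(1-\theta)J+\theta R_1,\qquad \mathcal L_\theta=\mathcal L(\cdot\,;R_\theta,\mathbf 1).
$$

*Lemma 3:* For all sufficiently small $\theta>0$, the function $\mathcal L_\theta$ has a quartic minimum at zero, with the same null line as $\mathcal L_1$. For every $\rho\in[1/24,\,1/\lambda_{\max}(R_\theta))$, it has no other stationary point on $\{\delta\ge-\rho\mathbf 1\}$.

*Proof:* Put $D=J-R_1$, which has zero diagonal, and define

$$
s(\delta)=\mathbf 1^T\Delta(I-D\Delta)^{-1}\mathbf 1,\qquad \psi(s)=\log(1+s)-\frac{s}{1+s}.
$$

Since $R_\theta=J-\theta D$, the rank-one update formulas give

$$
\mathcal L_\theta(\delta)=\log|I-\theta D\Delta|+\psi(s/\theta)
=\mathcal L_1(\theta\delta)+\psi(s/\theta)-\psi(s) \tag{9}
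$$

whenever $\theta\delta$ is small and $\delta$ is feasible. Here $s=s(\theta\delta)>-\theta$. The Hessian of $\mathcal L_1$ at zero is $J-D\circ D$.

Choose linear coordinates $(x,z)$ along and orthogonal to the null line, with $z_1=\mathbf 1^T\delta$. Then replace $z_1$ by $s(\delta)$, which has the same linear part. In these coordinates, evaluated at $\theta\delta$, the last two terms of (9) add $\frac12(\theta^{-2}-1)z_1^2+O(z_1^3)$ to $\mathcal L_1$. This proves the first assertion.

Now let $\delta$ be stationary, and put $\gamma=\delta+\rho\mathbf 1$ and $T=\sum_i\gamma_i$. The estimates below are uniform in $\rho$ as $\theta\to0$.

*Step 1: $T<4$.* Let $A=R_\theta^{1/2}$, with unit columns $a_i$, and let $\tau=A^{-1}\mathbf 1$. Since $R_\theta\succeq(1-\theta)J$, we have $\|\tau\|^2\le1/(1-\theta)$. Also $a_i^T\tau=1$, so $\|a_i-\tau\|^2=O(\theta)$. Set

$$
B=\sum_i\gamma_ia_ia_i^T,\qquad Z=I+A\Delta A=I-\rho A^2+B.
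$$

Then $B\preceq Z\preceq I+B$, and (6) becomes $K=AZ^{-1}A$ and $q=AZ^{-1}\tau$. Stationarity gives

$$
0=\sum_i\gamma_i\partial_i\mathcal L_\theta
=\operatorname{tr}(Z^{-1}B)-\tau^TZ^{-1}BZ^{-1}\tau
\ge\frac T{1+T}-\tau^TZ^{-1}\tau. \tag{10}
$$

Suppose $T\ge4$, and let $\bar a=\sum_i\gamma_ia_i/T$. Then $B\succeq4\bar a\bar a^T=4\tau\tau^T+o(1)$. In addition, $A^2=12\tau\tau^T+o(1)$ and $12\rho\le1+o(1)$. Thus

$$
Z\succeq(1-o(1))I+3\tau\tau^T,
$$

so $\tau^TZ^{-1}\tau\le1/4+o(1)$. This contradicts (10).

*Step 2: $\delta$ is near the null line.* As $\delta$ is now bounded, (9) yields

$$
\nabla\mathcal L_\theta=-\theta^2(D\circ D)\delta+O(\theta^3)+\psi'(s/\theta)\,(\mathbf 1+O(\theta)),
\qquad s/\theta=\mathbf 1^T\delta+O(\theta).
$$

Recall that $\psi'(r)=r/(1+r)^2$. Nonnegativity of the gradient implies $s/\theta\ge-O(\theta^2)$. This excludes $\gamma=0$, where $\mathbf 1^T\delta\le-1/2$.

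Some partial derivative therefore vanishes. It follows that $\psi'(s/\theta)=O(\theta^2)$ and $\mathbf 1^T\delta=O(\theta)$. Stationarity also gives $\delta^T\nabla\mathcal L_\theta\le0$, and hence

$$
\delta^T(J-D\circ D)\delta=O(\theta).
$$

So $\delta$ is within $O(\sqrt\theta)$ of the null line.

*Step 3: $\delta=0$.* In the coordinates chosen above, consider the vector field $V=x\partial_x+2z\cdot\partial_z$. It multiplies each monomial by its weight. Therefore $V\mathcal L_1>0$ on a punctured neighborhood of zero, and this neighborhood does not depend on $\theta$. Furthermore,

$$
V\big[\psi(s/\theta)-\psi(s)\big]=\frac{2s^2}{(\theta+s)^2}-\frac{2s^2}{(1+s)^2}\ge0.
$$

If $\delta\ne0$, (9) now gives $V(\theta\delta)^T\nabla\mathcal L_\theta(\delta)>0$.

By Step 2, however, $V(\theta\delta)=\theta(\delta+O(\sqrt\theta))$ in the original coordinates. Its $i$th entry is negative whenever $\delta_i=-\rho$. The gradient is nonnegative at those indices and zero at all others, so the same inner product is at most zero. Hence $\delta=0$. ■

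## IV. Analysis of Local Minima

### A. Coupling the Blocks

A quartic minimum can be split by a small quadratic perturbation, as in the classical unfolding of a cusp [13]. We perform this splitting in many blocks at once, with estimates independent of their number.

*Theorem 2:* For each $\kappa>0$ there are $\epsilon_0,c_0>0$ with the following property. Let $\sigma>0$, $0<\epsilon\le\epsilon_0$, and

$$
F(\xi)=\sum_{j=1}^n\xi_j^4+\xi^TQ\xi+b^T\xi,\qquad Q=Q^T,\quad \|Q\|_\infty,\|b\|_\infty\le1. \tag{11}
$$

There is a $\kappa$-settled instance with $N=12n$ and an analytic embedding

$$
X:[-1,1]^n\times[-1,1]^{11n}\to(0,\infty)^N
$$

such that every stationary point of $L$ lies in the interior of its image, and

$$
L(X(\xi,\zeta))=L(X(0,0))+\epsilon^4\big[F(\xi)+\|\zeta\|^2+e(\xi,\zeta)\big]. \tag{12}
$$

The error satisfies $|e|\le c_0\epsilon n$ and $\|\nabla e\|_\infty,\|\nabla^2e\|_\infty\le c_0\epsilon$.

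*Proof:* Fix a rational $\theta$ small enough for Lemma 3 and for $R_\theta$ to have positive entries. Its top eigenvector is then positive. Thus all diagonal entries of $(R_\theta^{-1}-\rho I)^{-1}$ diverge as $\rho\uparrow1/\lambda_{\max}(R_\theta)$. Fix a rational $\rho$ in the range of Lemma 3 with

$$
\rho^2\big[(R_\theta^{-1}-\rho I)^{-1}\big]_{ii}\ge4\kappa^2\quad\text{for all }i. \tag{13}
$$

Choose a local analytic chart $\chi$, centered at zero, with $\mathcal L_\theta(\chi(x,z))=x^4+\|z\|^2$. The vector $v=\partial_x\chi(0)$ is nonzero and orthogonal to $\mathbf 1$, so we may assume $v_1v_2\ne0$. All estimates below use $\|\cdot\|_\infty$, with constants depending only on $\kappa$.

*Step 1: Construction.* Let $\bar R$ be the direct sum of $n$ copies of $R_\theta$. Index its rows by $(j,i)$, where $j$ is the block. Define a symmetric matrix $B$ and a vector $g$ by

$$
B_{(j,1),(k,1)}=\frac{Q_{jk}}{v_1^2}\ \ (j\ne k),\qquad
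B_{(j,1),(j,2)}=\frac{Q_{jj}}{2v_1v_2},\qquad
g_{(j,1)}=\frac{b_j}{v_1},
$$

with zeros elsewhere. Their blocks satisfy $v^TB_{jk}v=Q_{jk}$ and $v^Tg_j=b_j$.

The off-diagonal entries of $J-\bar R$ are bounded below by a positive constant. Hence there is a symmetric $W=O(1)$ with zero diagonal and $(J-\bar R)\circ W=B$. Form the instance (5) from

$$
R=\bar R+\epsilon^2W,\qquad \nu=\mathbf 1-\tfrac12\epsilon^3g. \tag{14}
$$

Let block $j$ of $X(\xi,\zeta)$ be $\rho\mathbf 1+\chi(\epsilon\xi_j,\epsilon^2\zeta_j)$.

*Step 2: Local expansion.* Write

$$
E(\delta)=\mathcal L(\delta;R,\nu)-\sum_j\mathcal L_\theta(\delta_j).
$$

For small $\epsilon$ we have $\|R\|_\infty\le13$. The Neumann series in (6) shows that $\nabla E$ is holomorphic and $O(\epsilon^2)$ on the complex polydisc $\|\delta\|_\infty<1/26$. Formula (3) gives its value and derivative at zero, and Cauchy's estimate on complex lines bounds the remainder. We obtain

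$$
\nabla E=2\epsilon^2B\delta+\epsilon^3g
+O\big(\epsilon^2\|\delta\|_\infty^2+\epsilon^3\|\delta\|_\infty+\epsilon^4\big). \tag{15}
$$

On any fixed polydisc in $(\xi,\zeta)$, we have $\delta_j=\epsilon\xi_jv+O(\epsilon^2)$ and $\partial_x\chi=v+O(\epsilon)$. Therefore

$$
\epsilon^{-4}\nabla_\xi E=2Q\xi+b+O(\epsilon),\qquad \epsilon^{-4}\nabla_\zeta E=O(\epsilon). \tag{16}
$$

This proves (12) and the bound on $\nabla e$. Integration from $e(0)=0$ bounds $e$, and another application of Cauchy's estimate bounds $\nabla^2e$.

*Step 3: Location of the stationary points.* The matrix $(\bar R^{-1}-\rho I+\Gamma)^{-1}$ is $O(1)$ uniformly over $\gamma\ge0$, because it has bounded $12\times12$ blocks. The perturbation (14) thus changes $K$ and $q$ by $O(\epsilon^2)$. In particular, $\nabla E=O(\epsilon^2)$ and $\mu=\hat w-Cq=O(1)$ on the whole orthant.

At a stationary point,

$$
\mu_i^2=\gamma_i^2K_{ii}\ge\frac{\gamma_i^2}{\gamma_i+C_{ii}},
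$$

so $\gamma=O(1)$. Each block $\delta_j$ therefore lies in a fixed compact set and satisfies the stationarity conditions of $\mathcal L_\theta$ up to $O(\epsilon^2)$. By Lemma 3 and compactness, $\|\delta\|_\infty\to0$ as $\epsilon\to0$, uniformly in $n,Q,b$.

The point is consequently interior, and we may write $\delta_j=\chi(x_j,z_j)$. Stationarity and (15) give

$$
\|x\|_\infty^3+\|z\|_\infty=O\big(\epsilon^2(\|x\|_\infty+\|z\|_\infty)+\epsilon^3\big).
$$

Thus $x=O(\epsilon)$ and $z=O(\epsilon^3)$. It follows that $\zeta=O(\epsilon)$ and, by (16),

$$
4\|\xi\|_\infty^3\le2\|\xi\|_\infty+1+O(\epsilon).
$$

Hence $\|\xi\|_\infty<1$ for small $\epsilon$.

Finally, $\mu_i=\rho+O(\epsilon)$ and $\|\phi_i\|^2=\sigma^2(C^{-1})_{ii}$. By (13), the instance is $\kappa$-settled. ■

The proof also applies if $R$ and $\nu$ in (14) are changed by $O(\epsilon^4)$, since (15) still holds. We will use this to round the data.

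*Corollary 1:* For all $\kappa,\sigma>0$ and $n\ge1$, there is a $\kappa$-settled instance with $N=12n$ that has exactly $3^n$ stationary points. Exactly $2^n$ of them are local minima, and these have positive definite Hessians.

*Proof:* Apply Theorem 2 to $F(\xi)=\xi^4-\xi^2$ with small $\epsilon$. The cost has two nondegenerate minima, one nondegenerate saddle, and no other stationary point. Take the direct sum of $n$ copies. ■

By the one-variable result of [3], each of these saddles is optimal in every coordinate separately. Coordinatewise optimality therefore does not imply joint local optimality, although it is sometimes taken to do so [15, Sec. 3.2].

### B. Universality

Call a stationary point with positive semidefinite Hessian a *second-order point*. In a settled instance, every local minimum is a second-order point.

We say that a sequence of functions $G_k$ *reduces to* $F$ if there are coordinates $(u,y)$ for each $G_k$, with the dimension $l$ of $y$ fixed, such that:

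1. the coordinate domains eventually contain every compact subset of $\operatorname{dom}F\times\mathbb R^l$;
2. after adding constants and multiplying by positive constants, $G_k\to F(u)+\|y\|^2$ in $C^2$ on compact sets;
3. all second-order points of all the $G_k$ are represented in one fixed compact set of coordinates.

*Lemma 4:* Let $F(u)=\sum_{j=1}^m(Au+a)_j^4+P(u)$, where $A$ has full column rank and $P$ has degree at most two. There is a sequence of $\kappa$-settled instances with $N=12m$ whose costs reduce to $F$.

*Proof:* Let the columns of $A_\perp$ be an orthonormal basis for the orthogonal complement of the range of $A$. For $\alpha>0$, put

$$
\xi=Au+a+\alpha A_\perp y,\qquad F_\alpha=\sum_j\xi_j^4+P(u)+\|y\|^2.
$$

On compact sets, $F_\alpha=F(u)+\|y\|^2+O(\alpha)$ in $C^2$. Since $u=A^\dagger(\xi-a)$, there is a constant $c$ independent of $\alpha$ such that

$$
(u,y)^T\nabla F_\alpha=4\sum_j\xi_j^3(\xi_j-a_j)+u^T\nabla P+2\|y\|^2
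\ge\|u\|^2+\|y\|^2-c. \tag{17}
$$

The points where $\|\nabla F_\alpha\|\le1$ are therefore bounded independently of $\alpha$.

The map $(u,y)\mapsto\xi$ is an affine bijection, so $F_\alpha$ is $\sum_j\xi_j^4$ plus a quadratic in $\xi$. Substitute $\xi=H\xi'$ and divide by $H^4$. For large $H$, the result has the form (11), up to a constant. Take $H$ large enough that the resulting coordinate domains exhaust the space as $\alpha\to0$.

Apply Theorem 2 and append $H^2\zeta$ to $y$. Choose $\epsilon$ so that the error and its first two derivatives, in the coordinates $(u,y)$, are at most $\alpha$ throughout the chart. Inequality (17) remains valid with the appended coordinates and confines all stationary points to a fixed compact set. Now let $\alpha\to0$. ■

We can now prove the main result. Write $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$.

*Theorem 3:* Let $f:\mathbb T^n\to\mathbb R$ be smooth, and let $\kappa,\sigma,\eta>0$. There exist a $\kappa$-settled instance, constants $a\in\mathbb R$ and $b>0$, and a smooth embedding

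$$
X:\mathbb T^n\times[-1,1]^{N-n}\to(0,\infty)^N
$$

such that

$$
\big\|\,a+bL(X(\beta,y))-f(\beta)-\|y\|^2\,\big\|_{C^2}<\eta. \tag{18}
$$

Every local minimum of $L$ on $\{\gamma\ge0\}$ lies in the interior of the image of $X$.

*Proof:* Say that a function *imitates* $f$ if it satisfies (18) in some such chart and all its second-order points lie in the interior of that chart.

If $F$ imitates $f$ and $G_k$ reduces to $F$, then $G_k$ imitates $f$ for large $k$. To see this, compose the charts and restrict the new coordinates $y$ to the unit cube. The strict inequality (18) persists. Every limit of second-order points of $G_k$ has the form $(u,0)$, with $u$ a second-order point of $F$, and so is interior to the composed chart.

By Lemma 4, it is therefore enough to imitate $f$ by a polynomial of the form appearing there.

*Step 1: A cubic on a larger torus.* Choose a trigonometric polynomial

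$$
f_1(\beta)=c+\sum_jc_j\cos(k_j^T\beta+d_j),\qquad k_j\in\mathbb Z^n,
$$

with $\|f_1-f\|_{C^2}<\eta$. It imitates $f$ with no extra coordinates.

Each $k_j^T\beta$ can be computed by repeated additions and subtractions. Introduce a new angle $\beta_i$ for each operation, with defect $\omega_i=\beta_i-(\beta_{i'}\pm\beta_{i''})$, where $i',i''<i$. The original angles and the defects are coordinates on a larger torus $\mathbb T^m$. If $\beta_{i(j)}$ is the angle that computes $k_j^T\beta$, put

$$
f_2=2\lambda^2\sum_i(1-\cos\omega_i)+c+\sum_jc_j\cos(\beta_{i(j)}+d_j).
$$

At a second-order point, $\sin\omega_i=O(\lambda^{-2})$ and $\cos\omega_i\ge-O(\lambda^{-2})$. Thus $\omega=O(\lambda^{-2})$ modulo $2\pi$. With $y=\lambda\omega$, these functions reduce to $f_1$ as $\lambda\to\infty$.

Fix one that imitates $f$. It is the restriction of a polynomial $P_3(u)$ of degree at most three to the points $u_i=(\cos\beta_i,\sin\beta_i)$.

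*Step 2: A quartic on Euclidean space.* Let each $u_i$ range over $\mathbb R^2$. With a new parameter $\lambda$, define

$$
r_i=\|u_i\|^2-1,\qquad \Pi=r^T(I+J)r,\qquad F_\lambda=\lambda^2\Pi+P_3.
$$

Write $g=(I+J)r$. The gradient of $\Pi$ in $u_i$ is $4g_iu_i$, and its second derivative in a unit direction perpendicular to $u_i$ is $4g_i$. A second-order point of $\Pi$ thus satisfies $g_i\ge0$ and $g_i(r_i+1)=0$. Hence $\Pi=-\sum_ig_i\le0$, which forces $r=0$.

The critical points of $F_\lambda$ are bounded uniformly for $\lambda\ge1$, because the quartic term dominates the radial derivative. Its second-order points therefore approach $r=0$ as $\lambda\to\infty$. The equations $u_i^T\nabla_{u_i}F_\lambda=0$ then give $r=O(\lambda^{-2})$. Using the polar angles and $y=\lambda(I+J)^{1/2}r$, we see that $F_\lambda$ reduces to $f_2$.

*Step 3: Fourth powers.* Up to terms of degree at most two,

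$$
F_\lambda=\lambda^2\Big(\|u\|^4+\sum_i\|u_i\|^4\Big)+P_3(u).
$$

The fourth power of a Euclidean norm is a finite sum of fourth powers of spanning linear forms. This is a case of Hilbert's identity [16]. Explicitly, $3\|u\|^4=\mathrm E(Z^Tu)^4$, where the independent entries of $Z$ take the values $0,\pm\sqrt3$ with probabilities $2/3,1/6,1/6$. Rotating this representation shows that, for any linear form $\ell$, the form $c\|u\|^4-\ell(u)^4$ is also such a sum for all large $c$.

By polarization, the cubic part of $P_3$ is a finite sum of cubes $\ell^3$. Each of them equals $(\ell+1/4)^4-\ell^4$ up to a quadratic. For large $\lambda$, the term $\lambda^2\|u\|^4$ absorbs all the negative fourth powers. Then $F_\lambda$ imitates $f$ and has the form required by Lemma 4. ■

If the critical points of $f$ are nondegenerate and $\eta$ is small, (18) gives an index-preserving bijection between them and the critical points of $L$ in the chart. In particular, the local minima of $f$ correspond one-to-one with *all* the local minima of $L$. Their values agree within $\eta$, up to a further error that vanishes with $\eta$, after a common affine rescaling.

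## V. Computational Consequences

For $\ell_0$ regularization and Basis Pursuit, recovering a solution from its signed basis requires only a linear solve. For SBL, the same information leaves a hard problem. Recall that PLS is the class of local search problems whose initial solutions, costs and improving moves can be computed in polynomial time.

*Theorem 4:* Fix $\kappa>0$, and restrict attention to $\kappa$-settled instances with rational data and $\sigma=1$.

1. There is a constant $c>0$ such that estimating $\min_{\gamma\ge0}L$ within an additive error $cN$ is NP-hard.
2. Given an instance and a positive rational tolerance written in binary, finding a point within that tolerance of some local minimum is PLS-hard.

*Proof:* See the Appendix. ■

The first part concerns the best attainable evidence. The second applies to any algorithm that promises a local minimum, whichever one it returns. It is compatible with the stationarity rates in [8], which are polynomial in the inverse tolerance and do not exclude saddles.

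## VI. Conclusions

In noiseless SBL, choosing a basis completes the optimization. With noise, the cost on one signed basis can reproduce an arbitrary landscape, and even local optimization remains hard. Local minima of the noisy cost therefore cannot be counted by counting supports.

These are worst-case results. The columns within each block are highly correlated, and the minima we construct are close together and separated by shallow barriers. Theorem 1 explains why some weakly determined direction is needed: all but at most one stationary point on a support must violate $\Gamma\succ C$.

Two quantitative questions remain open. We do not know the smallest support with two local minima, beyond the upper bound of twelve. We also do not know the largest number of nondegenerate minima on a support of size $N$. Corollary 1 gives $2^{N/12}$ when $12$ divides $N$, while clearing denominators in (3) and applying Bézout's theorem gives at most $(2N-1)^N$.

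## Appendix: Proof of Theorem 4

The instances of Theorem 2 can be constructed efficiently. The entries of $R_\theta$ are fixed algebraic numbers. So are those of $v$, since $v$ is the null vector normalized to make the reduced quartic coefficient equal to one. The spectra of $R$ and $C$ are bounded above and away from zero. Rounding $\Phi$ and $t$ in (5) to accuracy $\epsilon^4/N^3$ therefore changes $R$ and $\nu$ by $O(\epsilon^4)$ in $\|\cdot\|_\infty$, which Theorem 2 permits. This takes time polynomial in the input size and $\log(1/\epsilon)$.

### A. Global Minimization

We use the following result [17]: there is $c_1>0$ such that estimating the maximum cut of a 3-regular graph on $n$ vertices within $c_1n$ is NP-hard.

Let $A$ be the adjacency matrix. In (11), take $b=0$ and $Q=-I/2+\eta A$, with $0<\eta\le1/6$. Then

$$
F(\xi)=\sum_j(\xi_j^2-1/4)^2+\eta\,\xi^TA\xi-n/16.
$$

For $\xi\in[-1,1]^n$, let $s\in\{\pm1\}^n$ be its signs and put $d=\xi-s/2$. We have

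$$
(\xi_j^2-1/4)^2\ge d_j^2/4,\qquad |\xi^TA\xi-s^TAs/4|\le\tfrac92\|d\|_1.
$$

Since $s^TAs=3n-4\operatorname{cut}(s)$, completing the square gives

$$
\Big|\min_{[-1,1]^n}F+\frac n{16}-\frac{3\eta n}4+\eta\operatorname{maxcut}\Big|\le21\eta^2n.
$$

The cost $L$ is coercive, so its minimum is attained at a stationary point and hence in the chart of Theorem 2. The offset $L(\rho\mathbf 1)$ in (12) can be computed to any required accuracy. An estimate of $\min L$ within $cN$ thus determines the maximum cut within

$$
\Big(21\eta+\frac{c_0\epsilon}{\eta}+\frac{13c}{\eta\epsilon^4}\Big)n.
$$

Choose the constants $\eta$, $\epsilon$ and $c$, in that order, to make this less than $c_1n$.

### B. Local Minimization

Given nonnegative integer edge weights $m_{jk}=m_{kj}$, with $m_{jj}=0$, it is PLS-complete to find a cut that cannot be improved by moving one vertex [18]. Equivalently, we must find signs $s$ with

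$$
s_j\sum_km_{jk}s_k\le0\quad\text{for every }j. \tag{19}
$$

Put $\Omega=1+2\sum_{j<k}m_{jk}$ and $\lambda=100\Omega^2$. For $u_j=(x_j,y_j)\in\mathbb R^2$, define

$$
F(u)=\frac\lambda4\sum_j(\|u_j\|^2-1)^2+2\sum_{j<k}m_{jk}x_jx_k+\sum_jx_j.
$$

If $e_1,e_2,e_3$ are planar unit vectors at angles of $120^\circ$, then $\|u_j\|^4=\frac89\sum_i(e_i^Tu_j)^4$. Hence Lemma 4 applies with $3n$ linear forms.

The coefficients, the norm of $A^\dagger$, and the constant in (17) are bounded by polynomials in $n\lambda$. We may therefore take $1/\alpha$, $H$ and $1/\epsilon$ in that proof to be polynomial in $n\lambda$ and still ensure that the $u$-coordinate of every local minimum of $L$ satisfies

$$
\|\nabla F\|_\infty\le1/\lambda,\qquad \nabla^2F\succeq-I/\lambda. \tag{20}
$$

The instance has polynomial bit length. We show that (20) implies (19) for $s=\operatorname{sign}(x)$.

Write $r_j=\lambda(\|u_j\|^2-1)$ and $h_j(x)=1+2\sum_km_{jk}x_k$. The $j$th diagonal block of $\nabla^2F$ is $r_jI+2\lambda u_ju_j^T$. Thus (20) gives

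$$
|r_jx_j+h_j(x)|\le1/\lambda,\qquad |r_jy_j|\le1/\lambda,\qquad r_j\ge-1/\lambda. \tag{21}
$$

Applying these inequalities at an index with the largest $\|u_j\|$ shows that $\max_jr_j\le2\Omega$. Consequently, $\big|\|u_j\|^2-1\big|\le1/(50\Omega)$ for all $j$.

Call $j$ *decided* if $y_j^2<1/(4\Omega)$. For a decided index, $|x_j-s_j|<1/(3\Omega)$. If all neighbors of $j$ are decided, then $h_j(x)$ is within $1/3$ of the odd integer $h_j(s)$, and so $|h_j(x)|\ge2/3$.

Suppose $j$ is undecided. By (21), $|r_j|\le1/(50\Omega)$ and $|h_j(x)|<2/3$. It must then have an undecided neighbor $k$. Consider the direction with block $j$ equal to $(-y_j,x_j)$, block $k$ equal to $\pm(-y_k,x_k)$, and all other blocks zero. For one choice of sign, the Hessian form in this direction is

$$
r_j\|u_j\|^2+r_k\|u_k\|^2-4m_{jk}|y_jy_k|<-\frac1{2\Omega}.
$$

The direction has squared length less than $3$, so this contradicts (20).

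All indices are therefore decided. Now (21) gives $s_jh_j(s)\le1/3+3/\lambda<1$. The left side is an odd integer, so it is at most $-1$. This implies (19).

It remains to recover $s$ from a point $\tilde\gamma$ within $\epsilon^2$ of a local minimum. In the chart of Theorem 2,

$$
\xi_j'=\frac{\tilde\gamma_{(j,1)}-\rho}{\epsilon v_1}+O(\epsilon),\qquad u=HA^\dagger\xi'.
$$

Taking $1/\epsilon$ to be a sufficiently large polynomial in $n\lambda$ determines each $x_j$ within $1/2$. Since $|x_j|\ge2/3$, this determines $s$. ■

## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[2] D. P. Wipf and B. D. Rao, "Sparse Bayesian learning for basis selection," *IEEE Trans. Signal Process.*, vol. 52, no. 8, pp. 2153–2164, 2004.

[3] A. C. Faul and M. E. Tipping, "Analysis of sparse Bayesian learning," *Adv. Neural Inform. Process. Syst.*, vol. 14, pp. 383–389, 2002.

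[4] D. P. Wipf and B. D. Rao, "$\ell_0$-norm minimization for basis selection," *Adv. Neural Inform. Process. Syst.*, vol. 17, pp. 1513–1520, 2005.

[5] D. P. Wipf and B. D. Rao, "Comparing the effects of different weight distributions on finding sparse representations," *Adv. Neural Inform. Process. Syst.*, vol. 18, 2006.

[6] Z. Zhang and B. D. Rao, "Sparse signal recovery with temporally correlated source vectors using sparse Bayesian learning," arXiv:1102.3949, 2011.

[7] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[8] E. Ollila, M. Esfandiari, D. P. Palomar, and X. Wang, "Efficient SCA algorithms for sparse Bayesian learning," arXiv:2610.34888, 2026.

[9] E. Gross, M. Drton, and S. Petrović, "Maximum likelihood degree of variance component models," arXiv:1111.3308, 2011.

[10] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," in *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Math., vol. 1346. Springer, 1988.

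[11] A. A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," *Adv. Math.*, vol. 397, 2022.

[12] P. Zwiernik, C. Uhler, and D. Richards, "Maximum likelihood estimation for linear Gaussian covariance models," *J. R. Stat. Soc. B*, vol. 79, no. 4, 2017.

[13] V. I. Arnold, S. M. Gusein-Zade, and A. N. Varchenko, *Singularities of Differentiable Maps*, vol. I. Birkhäuser, 1985.

[14] C. Sabot, P. Tarrès, and X. Zeng, "The vertex reinforced jump process and a random Schrödinger operator on finite graphs," *Ann. Probab.*, vol. 45, no. 6A, 2017.

[15] S. Ament and C. Gomes, "Sparse Bayesian learning via stepwise regression," in *Proc. ICML*, 2021.

[16] B. Reznick, "Sums of even powers of real linear forms," *Mem. Amer. Math. Soc.*, vol. 96, no. 463, 1992.

[17] P. Berman and M. Karpinski, "On some tighter inapproximability results," in *Proc. ICALP*, 1999, pp. 200–209.

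[18] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, no. 1, pp. 56–87, 1991.
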